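# SMOOTHING CONTINGENCY TABLES WITH MANY VARIABLES: A TRANSITION FROM POLYNOMIAL TO EXPONENTIAL SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

The $2^d$ cell probabilities of a table of $d$ binary variables are estimated in total variation. The table is assumed smooth: at every cell, the sum of the squared log cross-product ratios is bounded independently of $d$. Main effects are arbitrary, and interactions of all orders are allowed. Suppose the matrix of log cross-product ratios nowhere exceeds a fixed matrix, with bounded sum of squares, by more than $a$ times the identity. For $0<a<4$ and large $d$, the sample size needed for a small error $\varepsilon$ is $d^{\Theta(1/\varepsilon)}$. For every $a>4$ and a large enough smoothness bound, it is exponential in $d$. If instead every log cross-product ratio is at most $b/d$ in absolute value, a polynomial sample suffices for fixed $\varepsilon$ when $b<8$, and an exponential one is needed for small $\varepsilon$ when $b>32\log 2$. No computational efficiency is claimed.

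*AMS subject classifications.* Primary 62H17; secondary 62G05, 62C20.

*Key words and phrases.* Large sparse contingency tables, cross-product ratios, sparse asymptotics, minimax sample size, mean-field equations.

## 1. Introduction

A table can be large because its variables have many categories or because it has many variables. In the second case the number of cells grows exponentially, and almost every cell is empty in any feasible sample. This paper asks when smoothness alone allows such a table to be estimated.

Simonoff (1983) proved that a smooth one-dimensional table can be estimated consistently with a bounded number of observations per cell. For higher dimensions he identified smoothness with local independence, and proposed measuring roughness by squared log cross-product ratios. We apply his measure for two-way tables to every pair among $d$ binary variables. For a cell $x$, let $4H_{jk}(x)$ be the log cross-product ratio of the $2\times2$ subtable through $x$ in variables $j$ and $k$, and let $H_{jj}=0$. Our smoothness condition is

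$$\sum_{j,k}H_{jk}(x)^2\le R\quad\text{for all }x, \tag{1.1}$$

with $R$ fixed as $d\to\infty$. It holds whenever the log cross-product ratios are $O(1/d)$, the scale that arises in latent trait models for long tests (Holland, 1990).

Three bodies of work bear on the problem. The first concerns the smoothing of sparse tables. Aitchison and Aitken (1976) introduced kernel estimators for multivariate binary data. The rates of Hall and Titterington (1987) and Dong and Simonoff (1995) are for a fixed number of variables.

The second concerns structured models for many variables. Polynomial sample sizes are known when interactions have bounded order (Klivans and Meka, 2017; Vuffray, Misra and Lokhov, 2020; Devroye, Mehrabian and Reddad, 2020). Koehler, Lee and Vuong (2024) treat pairwise models with a few large eigenvalues, and Vandermeulen, Tai and Aragam (2024) treat nonparametric graphical models with small cliques. Condition (1.1) bounds neither the order of the interactions nor the size of the cliques. Bizeul and Klartag (2025) and Chandrasekaran, Gaitonde, Moitra and Vasilyan (2026) use polynomials of low degree, as we do, to learn functions of a high-dimensional random vector.

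The third is mean-field approximation. Chatterjee and Dembo (2016), Eldan and Gross (2018) and Austin (2019) assume that the gradient of $\log\pi$ has low complexity. The latter two papers approximate $\pi$ by mixtures of independence tables in transportation distance, which does not control total variation. Bounds in terms of squared interactions are known for quadratic models (Basak and Mukherjee, 2017; Eldan, 2020) and for strongly log-concave densities (Lacker, Mukherjee and Yeung, 2024).

We show that under (1.1) the sample size depends on how much the association varies from cell to cell. Suppose that, for one symmetric matrix $J$ with $\sum J_{jk}^2\le R$,

$$H(x)\preceq J+\alpha I\quad\text{for all }x \tag{1.2}$$

in the ordering of symmetric matrices. Pairwise log-linear models satisfying (1.1) have $\alpha=0$. For $0<\alpha<1$, every $R>0$ and large $d$, the sample size needed for a small total variation error $\varepsilon$ is $d^{\Theta(1/\varepsilon)}$. For every $\alpha>1$ there is an $R$ for which it is exponential.

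More can be said if $|H_{jk}(x)|\le\alpha/d$. Dobrushin's uniqueness condition can then fail once $\alpha>1$, and the table can split into separated modes. Nevertheless, a polynomial sample suffices for every $\alpha<2$. An exponential sample is needed when $\alpha>8\log2$.

The upper bounds rest on Theorem 2.1, which shows that the mean-field equation holds with bounded Euclidean error under (1.1) alone. We use total variation loss because Simonoff's criterion, small relative error in every cell, requires $2^{d(1-o(1))}$ observations here (Section 3.3). Our estimator is a minimum distance estimator, not his penalized likelihood estimator.

## 2. Probability estimation

### 2.1 *The model*

The cells are the points of $\{-1,1\}^d$. We observe $N$ independent draws from a table $\pi$ with positive entries, and $X$ denotes one draw. We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\mathrm{TV}(p,\pi)=\frac12\sum_x|p(x)-\pi(x)|$. For a class $\mathcal C$ of tables, $N(\mathcal C,\varepsilon)$ is the least $N$ for which some estimator has $E\,\mathrm{TV}(\hat p,\pi)\le\varepsilon$ for all $\pi\in\mathcal C$.

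Extend $F=\log\pi$ to $[-1,1]^d$ so that it is affine in each variable. Its Hessian at a cell is the matrix $H$ above. Let $g$ be its gradient and $H_j$ the $j$th column of $H$. Neither $g_j$ nor $H_j$ depends on $x_j$.

If $Y$ has independent signs with mean vector $m$, then $g(m)=Eg(Y)$ and $H(m)=EH(Y)$. Convex conditions on $H$ at the cells therefore hold throughout $[-1,1]^d$. In particular, $g$ is $\sqrt R$-Lipschitz under (1.1).

Let $\nu_h(x)\propto\exp\langle h,x\rangle$ denote an independence table, and put

$$m(x)=\tanh g(x),\qquad r(x)=g(x)-g(m(x)),$$

with $\tanh$ applied to each coordinate. Then $m_j(X)$ is the conditional mean of $X_j$ given the other variables, and $r$ is the residual in the mean-field equation $h=g(\tanh h)$ at $h=g(x)$. Writing $\Delta$ for a difference between two cells, we have

$$|\Delta m|^2\le\langle\Delta m,\Delta g\rangle. \tag{2.1}$$

We use two known inequalities. First, let $Z=z(Y_1,\dots,Y_n)$ with the $Y_k$ independent. If $\sum_k\{z(y)-\min_{y_k}z(y)\}^2\le v$ for all $y$, then for $t>0$

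$$P(Z>EZ+t)\le e^{-t^2/(2v)} \tag{2.2}$$

(Boucheron, Lugosi and Massart, 2013, Theorem 6.7). For a convex $L$-Lipschitz function of signs one may take $v=4L^2$. Second, martingale differences $D_i$ in a Euclidean space satisfy

$$E\max_n\Big|\sum_{i\le n}D_i\Big|^4\le C_0\,E\Big(\sum_i|D_i|^2\Big)^2 \tag{2.3}$$

(Burkholder, 1988, with Doob's inequality). Throughout, $C_0$ denotes an absolute constant and $C$ a constant depending only on $R$ and $\alpha$. Both may change from line to line.

**THEOREM 2.1.** *If $\pi$ satisfies* (1.1) *with $R\ge1$, then $E|r(X)|^4\le C_0R^4$.*

PROOF. The idea is to redraw every variable once and show that $g$ hardly moves. Here $\|\cdot\|$ is the $L^2$ norm of a random variable.

Draw $X^0$ from $\pi$ and, independently, a uniform ordering $j_1,\dots,j_d$ of the variables. Obtain $X^i$ from $X^{i-1}$ by redrawing variable $j_i$ from its conditional distribution. Each redrawing is reversible, so the process read backwards has the same law. Let $\mathcal F_i$ be generated by $X^0,\dots,X^i,j_1,\dots,j_i$, and let $n=\lceil d/2\rceil$.

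(1) Suppose the vectors $V^i$ are nonnegative and $\mathcal F_i$-measurable, with $\sum_jV^i_j\le W$ for all $i$. Then

$$\Big\|\sum_{i\le n}V^{i-1}_{j_i}\Big\|\le2\|W\|. \tag{2.4}$$

Indeed, given $\mathcal F_{i-1}$, the index $j_i$ is uniform on at least $n$ values. The conditional means of the terms thus sum to at most $W$, and their conditional second moments sum to at most $W^2$.

Take $V^i_j=|H_j(X^i)|^2$, and note that $H_{j_i}(X^{i-1})=H_{j_i}(X^i)$. Applying (2.4) to the process and to its reversal gives

$$\Big\|\sum_{i\le d}|H_{j_i}(X^i)|^2\Big\|\le4R. \tag{2.5}$$

(2) Put $\mu_i=m_{j_i}(X^{i-1})=m_{j_i}(X^i)$. Following Lyons and Zheng (1988), write

$$g(X^i)-g(X^{i-1})=(X^i_{j_i}-\mu_i)H_{j_i}(X^{i-1})-(X^{i-1}_{j_i}-\mu_i)H_{j_i}(X^i).$$

The first terms are martingale differences forwards in time, and the second terms are martingale differences backwards in time. By (2.3) and (2.5),

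$$W=\max_{i,i'}|g(X^i)-g(X^{i'})|^2\quad\text{satisfies}\quad\|W\|\le C_0R.$$

(3) Put $\delta_i=g_{j_i}(X^{i-1})-g_{j_i}(X^0)$ and $T=\sum_i\delta_i^2$. The first $n$ terms of $T$ are controlled by (2.4), with $V_j^i=\{g_j(X^i)-g_j(X^0)\}^2$. For the remaining terms, use

$$\delta_i^2\le2\{g_{j_i}(X^i)-g_{j_i}(X^d)\}^2+2\{g_{j_i}(X^d)-g_{j_i}(X^0)\}^2.$$

The first part is controlled by (2.4) for the reversed process, and the second sums to at most $2W$. Hence $\|T\|\le C_0R$.

(4) Given $X^0$ and the ordering, let $\Lambda$ be the log likelihood ratio of $X^d$ with respect to $\nu=\nu_{g(X^0)}$. Since $0\le(\log\cosh)''\le1$,

$$\Lambda=\sum_i\delta_i(X^i_{j_i}-\mu_i)+\sum_i\kappa_i,\qquad0\le\kappa_i\le\delta_i^2/2.$$

The first sum is a martingale with variance at most $ET$, so $\|\Lambda\|\le C_0R$.

Let $z(y)=|g(y)-g(m(X^0))|$. Under $\nu$, the mean of $g$ is $g(m(X^0))$, and the Efron–Stein inequality gives $E_\nu z^2\le R$. Also, (2.2) applies with $v=4R$. Thus $E_\nu\exp\{z^2/(C_0R)\}\le2$, and changing measure gives

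$$E\exp\{z(X^d)^2/(C_0R)-\Lambda\}\le2.$$

The positive part of the exponent therefore has $L^2$ norm at most 2. It follows that $\|z(X^d)^2\|\le C_0R^2$. Finally, $|r(X^0)|\le\sqrt W+z(X^d)$. □

### 2.2 *Sparse asymptotics*

Let $\mathcal A(R,\alpha)$ be the class of tables satisfying (1.1) and (1.2). The matrix $J$ is unknown and may depend on the table. Let $\mathcal B(R,\alpha)$ be the class satisfying (1.1) and

$$\max_xH_{jk}(x)-\min_xH_{jk}(x)\le2\alpha/d\quad\text{for all }j,k.$$

Every table with $|H_{jk}(x)|\le\alpha/d$ belongs to $\mathcal B(\alpha^2,\alpha)$.

**THEOREM 2.2.** *Let $d\ge2$, $R>0$ and $0<\varepsilon<1$.*

(a) *If $0\le\alpha<1$, then $N(\mathcal A(R,\alpha),\varepsilon)\le d^{C/\varepsilon}$.*

(b) *If $0\le\alpha<2$, then $N(\mathcal B(R,\alpha),\varepsilon)\le d^{C/\varepsilon^2}$.*

The classes increase with $R$, so we assume $R\ge1$ for the rest of this section. The estimator is fitted to the family $\mathcal P(M,\ell)$ of probability tables

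$$p(x)=\sum_{i=1}^M\nu_{h_i}(x)\,P_i(x)^2,\qquad\deg P_i\le\ell.$$

These are latent class models with a polynomial correction in each class. They combine the expansion of Bahadur (1961) with the square root used by Good and Gaskins (1971). Two lemmas give the properties of this family, and three more split a smooth table into suitable classes.

If $a=(a_i(x))$ and $a'=(a_i'(x))$ are unit vectors, the Cauchy–Schwarz inequality gives

$$\mathrm{TV}\Big(\sum_ia_i^2,\sum_ia_i'^2\Big)\le|a-a'|. \tag{2.6}$$

Let $v(t)=(e^{t/2},e^{-t/2})/\sqrt{2\cosh t}$, so that $\sqrt{\nu_h}=\bigotimes_jv(h_j)$. Replacing $v(h_j)$ by an orthogonal unit vector for each $j\in S$ gives a vector $e_S$. The $e_S$ form an orthonormal basis. Those with $|S|\le\ell$ span

$$\mathcal V(h,\ell)=\{\sqrt{\nu_h}\,P:\deg P\le\ell\}.$$

**LEMMA 2.3.** *Let $\ell\ge1$ and $N\ge C_0M(d+1)^\ell\varepsilon^{-2}\log(2d/\varepsilon)$. There is an estimator such that, for every $\pi$,*

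$$E\,\mathrm{TV}(\hat p,\pi)\le3\inf_{p\in\mathcal P(M,\ell)}\mathrm{TV}(p,\pi)+7\varepsilon.$$

PROOF. A member of $\mathcal P(M,\ell)$ is specified by $Md$ orthogonal $2\times2$ matrices, which give the bases, and a unit vector of at most $M(d+1)^\ell$ coefficients. Approximate each matrix within $\varepsilon/d$ by an orthogonal matrix from a net, and the coefficient vector within $\varepsilon$ by a unit vector from a net. By (2.6), this gives a $2\varepsilon$-net $\mathcal Q$ in total variation, with

$$\log\#\mathcal Q\le C_0M(d+1)^\ell\log(2d/\varepsilon).$$

The minimum distance estimator of Yatracos (1985) on a finite set $\mathcal Q$ has risk at most

$$3\min_{p\in\mathcal Q}\mathrm{TV}(p,\pi)+C_0\{\log(2\#\mathcal Q)/N\}^{1/2};$$

see Devroye and Lugosi (2001, Chapters 6 and 7). □

**LEMMA 2.4.** *Let $\delta(\pi,h)$ be the Euclidean distance from $\sqrt\pi$ to $\mathcal V(h,\ell)$, where $\ell\ge1$.*

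(a) *For every positive table, $\delta(\pi,h)^2\le E|g(X)-h|^2/(4\ell)$.*

(b) *Under* (1.1), *$\delta(\pi,h)^2\le C_0\{E|g(X)-h|^4+R^2\}/\ell^2$.*

(c) *A mixture $\sum_{i\le M}w_i\pi_i$ is within $2\{\sum_iw_i\delta(\pi_i,h_i)^2\}^{1/2}$ of $\mathcal P(M,\ell)$ in total variation.*

PROOF. Let $Q_j$ project the $j$th tensor factor onto the orthogonal complement of $v(h_j)$. On $e_S$, the operators $\sum_jQ_j$ and $\sum_{j\ne k}Q_jQ_k$ have eigenvalues $|S|$ and $|S|(|S|-1)$. Therefore

$$\ell\,\delta^2\le\sum_j|Q_j\sqrt\pi|^2,\qquad\ell^2\delta^2\le\sum_{j\ne k}|Q_jQ_k\sqrt\pi|^2. \tag{2.7}$$

For probability vectors $p_t\propto p\,e^{tf}$, the derivative of $\sqrt{p_t}$ has norm equal to half the standard deviation of $f$ under $p_t$. In particular, $|Q_jv(t)|\le|t-h_j|/2$.

(a) With all variables but the $j$th fixed, $\sqrt\pi$ is a multiple of $v(g_j)$. Hence $|Q_j\sqrt\pi|^2\le E\{g_j(X)-h_j\}^2/4$, and (2.7) applies.

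(b) On the subtable through $x$ in variables $j$ and $k$, we have $F=\text{const}+sx_j+tx_k+H_{jk}x_jx_k$. The restriction of $\sqrt\pi$, scaled to a unit vector $u$, is within $|H_{jk}|/2$ of $v(s)\otimes v(t)$. Thus

$$|Q_jQ_ku|\le|s-h_j|\,|t-h_k|/4+|H_{jk}|/2.$$

Put $b=g(x)-h$. Then $|s-h_j|\le|b_j|+|H_{jk}|$, and similarly for $t$. Averaging over $x$ gives

$$|Q_jQ_k\sqrt\pi|^2\le C_0E\{(b_j^2+H_{jk}^2)(b_k^2+H_{jk}^2)+H_{jk}^2\}.$$

The sum over $j\ne k$ is at most $C_0E(|b|^4+2R|b|^2+R^2+R)$, as required.

(c) Project each $\sqrt{w_i\pi_i}$ onto $\mathcal V(h_i,\ell)$ and rescale the combined vector to unit length. Rescaling at most doubles the error, and (2.6) applies. If the projection is zero, the claim is trivial. □

**LEMMA 2.5.** *Let $\pi\in\mathcal A(R,\alpha)$ with $\alpha<1$. Then $\pi$ is within $3\varepsilon$ in total variation of a mixture of at most $(Cd/\varepsilon)^C$ tables. Each component satisfies* (1.1) *with $C$ in place of $R$. Under each component, its own gradient $\tilde g$ satisfies $E|\tilde g(X)-h|^4\le C$ for some $h$.*

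PROOF. We condition on a noisy linear statistic, a device related to the decompositions of Eldan (2020). Put $\gamma=1-\alpha$ and $\lambda=\sqrt R$. Let $P$ project onto the eigenvectors of $J$ with eigenvalues above $\gamma/2$. Its rank $n$ is at most $4R/\gamma^2$, and $J\preceq\lambda P+(\gamma/2)I$.

Let $Y=PX+Z/\sqrt\lambda$, where $Z$ is an independent standard normal vector in the range of $P$. Given $Y=y$, the law of $X$ is

$$\pi_y(x)\propto\pi(x)\exp\{-\lambda\langle x,Px\rangle/2+\lambda\langle y,x\rangle\}.$$

Let $D$ be the diagonal part of $P$. The Hessian belonging to $\pi_y$ is $\tilde H=H-\lambda(P-D)$. Thus $|\tilde H|\le C$ and

$$\tilde H\preceq(1-\gamma/2)I+\lambda D.$$

Define $\tilde g$, $\tilde m$ and $\tilde r$ from $\pi_y$, and consider two cells. Each coordinate of $\Delta\tilde m$ is at most 2 in absolute value, so $\langle\Delta\tilde m,D\Delta\tilde m\rangle\le4n$. Using (2.1) and integrating $\tilde H$ between the two values of $\tilde m$, we obtain

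$$|\Delta\tilde m|^2\le(1-\gamma/2)|\Delta\tilde m|^2+4\lambda n+|\Delta\tilde m|\,|\Delta\tilde r|.$$

Hence $|\Delta\tilde m|\le C(1+|\Delta\tilde r|)$. Since $\tilde g$ is Lipschitz, the same bound holds for $|\Delta\tilde g|$. Let $h$ be the value of $\tilde g$ at a cell minimizing $|\tilde r|$. Then $|\tilde g(x)-h|\le C(1+|\tilde r(x)|)$, and Theorem 2.1 for $\pi_y$ gives the moment bound.

It remains to make the mixture finite. With probability at least $1-\varepsilon$, we have $|Y|\le\sqrt d+\sqrt{n/\varepsilon}$. Cover this ball by at most $(Cd/\varepsilon)^{2n}$ balls of radius $\varepsilon/(\lambda\sqrt d)$. Moving $y$ to the center of its ball changes $\log\pi_y$ by at most $2\varepsilon$, and so changes $\pi_y$ by at most $2\varepsilon$ in total variation. □

For $\mathcal B(R,\alpha)$ with $\alpha\ge1$, this contraction argument is unavailable. We count the approximate solutions of the mean-field equation instead. The constant 2 comes from the averaging argument of Plotkin (1960), by which a binary code of relative distance above one half has few words.

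**LEMMA 2.6.** *Let $\pi\in\mathcal B(R,\alpha)$ with $\alpha<2$. There are a set $\mathcal K$ of cells and a constant $\kappa=\kappa(R,\alpha)$ such that*

(a) *for every cell $x$, $\min_{c\in\mathcal K}|g(x)-g(c)|\le C(1+|r(x)|)$;*

(b) *every ball of radius $u\ge1$ contains $g(c)$ for at most $(4u)^\kappa$ cells $c\in\mathcal K$.*

PROOF. Choose $0<\eta<1/36$ with $\alpha'=\alpha/(1-36\eta)<2$. Examine the cells in order of increasing $|r|$. Keep $x$ if

$$|g(x)-g(c)|\ge(1+2|r(x)|)/\eta$$

for every $c$ already kept. The kept cells form $\mathcal K$, and (a) holds. Any two of them satisfy $|\Delta g|\ge1$ and $|\Delta r|\le\eta|\Delta g|$.

We claim that there is an $n_0=n_0(R,\alpha)$ with the following property: for any $u>0$, a set $S\subset\mathcal K$ whose pairs all satisfy $u\le|\Delta g|\le4u$ has at most $n_0$ members. Granting this, the points $g(c)$ in a ball of radius $2u$ are covered by $n_0$ balls of radius $u$. Repeated halving proves (b) with $\kappa=\log_2n_0$.

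To prove the claim, let $J_{jk}$ be the midpoint of the range of $H_{jk}$. Then $|H_{jk}-J_{jk}|\le\alpha/d$ and $|J|\le\sqrt R+2$. Write $J=J_1+J_2$, where $J_2$ has operator norm at most $\eta$ and $J_1$ has rank at most $|J|^2/\eta^2$.

Since $|\Delta m|\le4u$ on $S$, we can divide $S$ into at most $C$ parts, in each of which $|J_1\Delta m|\le\eta u$. It suffices to bound the size of one part. Put

$$y(c)=g(m(c))-Jm(c)=g(c)-r(c)-Jm(c).$$

For a pair in the part, $|\Delta y-\Delta g|\le9\eta u$. In terms of the $\ell_\infty$ and $\ell_1$ norms, this gives

$$\frac{u}{2\sqrt d}\le|\Delta y|_\infty\le\frac\alpha d|\Delta m|_1\le\frac\alpha d|\Delta g|_1\le\frac{8u}{\sqrt d}. \tag{2.8}$$

Moreover, $|\Delta g|_1\le|\Delta y|_1+9\eta u\sqrt d$. With (2.8), this yields

$$|\Delta y|_\infty\le\alpha'|\Delta y|_1/d. \tag{2.9}$$

Choose $\theta>1$ with $\alpha'\theta<2$. Color each pair by the interval $[\theta^i,\theta^{i+1})$ containing $|\Delta y|_\infty$. By (2.8), at most $C$ colors occur.

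Suppose all pairs among $n$ cells have the color $[b,\theta b)$. In any one coordinate, their $y$ values have range at most $\theta b$. The sum of the absolute differences over unordered pairs is then at most $\theta bn^2/4$, because a point of the real line separates at most $n^2/4$ pairs. Summing (2.9) over pairs gives

$$\binom n2b\le\alpha'\theta bn^2/4,$$

so $n\le(1-\alpha'\theta/2)^{-1}$. Ramsey's theorem now bounds the size of the part. □

**LEMMA 2.7.** *Let $\pi\in\mathcal B(R,\alpha)$ with $\alpha<2$. Then $\pi=\sum_cw_c\pi_c$ with at most $d^C$ components. Their gradients $g^c$ satisfy*

$$\sum_cw_cE_{\pi_c}|g^c(X)-h_c|^2\le C$$

*for suitable vectors $h_c$.*

PROOF. Take $h_c=g(c)$ for $c\in\mathcal K$. The range of $g$ has diameter at most $2\sqrt{Rd}$, so $\#\mathcal K\le d^C$. Put $s=2\kappa+4$ and

$$u_c(x)=1+|g(x)-h_c|,\qquad\omega_c(x)=\frac{u_c(x)^{-s}}{\sum_{c'}u_{c'}(x)^{-s}}.$$

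Define the weights and components by $w_c\pi_c=\omega_c\pi$.

Changing $x_j$ changes each $\log u_c$ by at most $2|H_j(x)|$, and hence $\log\omega_c$ by at most $4s|H_j(x)|$. Therefore $|g^c(x)-g(x)|\le2s\sqrt R$.

Fix $x$ and let $\rho=\min_cu_c(x)$. Applying Lemma 2.6(b) over dyadic ranges of $u_c$ gives

$$\sum_c\omega_cu_c^2\le\rho^4+\rho^s\sum_{u_c>\rho^2}u_c^{2-s}\le\rho^4+C\rho^{s+2(\kappa+2-s)}=\rho^4+C.$$

By Lemma 2.6(a) and Theorem 2.1, $E\rho^4\le C$. Combining these bounds proves the lemma. □

PROOF OF THEOREM 2.2. For (a), Lemmas 2.5 and 2.4(b, c) place $\pi$ within $4\varepsilon$ of $\mathcal P(M,\ell)$, with $M\le(Cd/\varepsilon)^C$ and $\ell=\lceil C/\varepsilon\rceil$. For (b), Lemmas 2.7 and 2.4(a, c) do the same with $M\le d^C$ and $\ell=\lceil C/\varepsilon^2\rceil$.

In either case, Lemma 2.3 gives risk at most $19\varepsilon$. Replace $\varepsilon$ by $\varepsilon/19$. Since $1/\varepsilon\le d^{1/\varepsilon}$, the sample size has the stated form. □

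## 3. Limits to smoothing

We now show that the order of the exponent and the threshold in Theorem 2.2(a) are best possible, and that Theorem 2.2(b) fails for large $\alpha$.

**THEOREM 3.1.**

(a) *For all $R,\alpha>0$ there are $c,C,\varepsilon_0>0$ such that $N(\mathcal A(R,\alpha),\varepsilon)\ge d^{c/\varepsilon}$ whenever $\varepsilon\le\varepsilon_0$ and $d\ge C/\varepsilon^2$.*

(b) *For every $\alpha>1$ there are $R,c,\varepsilon_0>0$ such that $N(\mathcal A(R,\alpha),\varepsilon_0)\ge e^{cd}$ for all large $d$.*

(c) *For every $\alpha>8\log2$, an exponential bound of the same form holds for the class of tables with $|H_{jk}(x)|\le\alpha/d$ for all $j,k,x$.*

*Parts* (a) *and* (b) *hold even if $J=0$ is required in* (1.2).

Thus, for $0<\alpha<1$ and $d\to\infty$, uniformly consistent estimation over $\mathcal A(R,\alpha)$ is possible if and only if $\log N/\log d\to\infty$.

All three parts use one counting argument. Fix a table $\pi_0$, and take $\|\cdot\|_1$ and $\langle\cdot,\cdot\rangle_0$ with respect to it. For functions $\psi_1,\dots,\psi_M$ and independent uniform signs $\sigma_a$, let $f_\sigma=\sum_a\sigma_a\psi_a$. Khintchine's inequality gives

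$$E\|f_\sigma\|_1\ge\tfrac12\Big\|\Big(\sum_a\psi_a^2\Big)^{1/2}\Big\|_1. \tag{3.1}$$

**LEMMA 3.2.** *Suppose $\sum_a\langle s,\psi_a\rangle_0^2\le v$ for every function $s$ with values $\pm1$. Suppose also that the tables $\pi_\sigma$ satisfy $E\|\pi_\sigma/\pi_0-1-f_\sigma\|_1\le\rho$. Then every estimator based on $N$ draws from $\pi_\sigma$ has, on averaging over $\sigma$,*

$$4E\,\mathrm{TV}(\hat p,\pi_\sigma)\ge E\|f_\sigma\|_1-2\rho-\sqrt{2vNd}.$$

PROOF. By convexity we may assume that the estimator is not randomized. Let $u=\hat p/\pi_0-1$, and let $s$ be its sign, taken as 1 at zero. Then

$$\langle s,f_\sigma\rangle_0\ge\|f_\sigma\|_1-2\|u-f_\sigma\|_1,\qquad E\|u-f_\sigma\|_1\le2E\,\mathrm{TV}(\hat p,\pi_\sigma)+\rho.$$

The data can produce at most $2^{Nd}$ functions $s$. For each fixed one, $\langle s,f_\sigma\rangle_0$ is a sum of random signs whose squared coefficients total at most $v$. The expected maximum of these sums is at most $\sqrt{2vNd}$. □

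### 3.1 *The degree of the polynomial*

PROOF OF THEOREM 3.1(a). Put $b=\min(\sqrt R,\alpha)$, $\delta=32\varepsilon$, $\ell=\lfloor b/(2\delta)\rfloor$ and $M=\binom d\ell$. We may assume that $\delta\le1/32$, that $\ell$ is large, and that $d\ge\max(16\ell^2,\varepsilon^{-2})$. Let $\pi_0$ be uniform, and take

$$\psi_S(x)=\delta M^{-1/2}\prod_{j\in S}x_j\quad(|S|=\ell),\qquad\pi_\sigma\propto e^{f_\sigma}.$$

Fix $x$. The norm $|H(x)|$ for $\pi_\sigma$ is a convex function of $\sigma$, with mean square $\delta^2\ell(\ell-1)$. By the Cauchy–Schwarz inequality, its squared Lipschitz constant is at most

$$\frac{\delta^2}M\binom{d-2}{\ell-2}\ell(\ell-1)\le\frac{\delta^2\ell^4}{d^2}.$$

By (2.2),

$$P\{\max_x|H(x)|>2\delta\ell\}\le2^de^{-d^2/(8\ell^2)}\le e^{-d}\le\varepsilon.$$

Outside this event, $\pi_\sigma\in\mathcal A(R,\alpha)$ with $J=0$. An estimator with risk at most $\varepsilon$ on the class therefore has average risk at most $2\varepsilon$.

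Bessel's inequality gives $v=\delta^2/M$, and (3.1) gives $E\|f_\sigma\|_1\ge\delta/2$. Let $Z=\|e^{f_\sigma}\|_1$, so that $Z\ge1$ and $EZ\le e^{\delta^2/2}$. Both $\|e^{f_\sigma}/Z-e^{f_\sigma}\|_1$ and $\|e^{f_\sigma}-1-f_\sigma\|_1$ equal $Z-1$, so we may take $\rho=2\delta^2$. Lemma 3.2 now gives

$$\delta/4\ge\delta/2-4\delta^2-\delta\sqrt{2Nd/M}.$$

Hence $N\ge M/(128d)$. Since $M\ge(d/\ell)^\ell\ge d^{\ell/2}$, the result follows. □

### 3.2 *Exponentially many modes*

The next construction is modeled on associative memories of exponential capacity (Demircigil et al., 2017).

PROOF OF THEOREM 3.1(b, c). Let

$$I(t)=\tfrac12\{(1+t)\log(1+t)+(1-t)\log(1-t)\}.$$

For (b), fix $\beta\in(1,\alpha)$. Since $I(t)\sim t^2/2$ near zero, we can choose $\tau>0$, $t_0\in(0,1)$ and a smooth function $\phi$ with

$$\phi=0\text{ on }(-\infty,3\tau],\qquad0\le\phi''\le\beta,\qquad\phi(t_0)>I(t_0).$$

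For (c), fix $\beta\in(8\log2,\alpha)$. Since $I\le\log2<\beta/8$, we can require in addition that $\phi$ vanish on $(-\infty,\frac12+\tau]$.

Put $k=2/\tau^2$, and choose $0<\eta\le\tau^2/2$ with $\beta(1+k\eta)<\alpha$. For large $d$, there is a multiplicative subgroup $\Xi$ of $\{-1,1\}^d$ of size $M=2^{\lfloor\eta^2d/4\rfloor}$ whose distinct members satisfy $|\langle\xi,\xi'\rangle|\le\eta d$. To obtain it, choose the generators at random and apply Hoeffding's inequality to each nonempty product.

Write $t_\xi(x)=\langle\xi,x\rangle/d$. If $n$ of these numbers are at least $\tau$, the Cauchy–Schwarz inequality gives $n^2\tau^2\le n+n^2\eta$. Thus $n\le k$.

Let $\psi$ be smooth, with values in $[0,1]$, equal to 0 below $2\tau$ and to 1 above $3\tau$. Define

$$\pi_0\propto\exp\Big\{d\sum_{\xi\in\Xi}\phi(t_\xi)\Big\},\qquad\psi_\xi=\frac{\psi(t_\xi)}{2k},\qquad\pi_\sigma\propto\pi_0(1+f_\sigma).$$

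Note that $|f_\sigma|\le1/2$.

(1) We first check that $\pi_\sigma$ lies in the required class. For large $d$, only the at most $k$ terms with $t_\xi(x)\ge\tau$ contribute on a $2\times2$ subtable through $x$. Taylor's theorem gives, uniformly in $\sigma$, $x$ and $i\ne j$,

$$H_{ij}(x)=\frac1d\sum_\xi\phi''(t_\xi(x))\,\xi_i\xi_j+O(d^{-2}). \tag{3.2}$$

The factor $1+f_\sigma$ affects only the remainder. Hence (1.1) holds with $R=(k\beta+1)^2$.

The Gram matrix of the contributing vectors $\xi/\sqrt d$ has operator norm at most $1+k\eta$. So $H(x)$ has operator norm at most $\beta(1+k\eta)+O(1/d)<\alpha$, as needed for (b).

For (c), distinct members of $\Xi$ satisfy $t_\xi+t_{\xi'}\le|\xi+\xi'|_1/d\le1+\eta$. At most one term of the sum in (3.2) is then nonzero, and $|H_{ij}(x)|\le\alpha/d$ for large $d$.

(2) We next apply Lemma 3.2. By Stirling's formula, the uniform average of $\exp\{d\sum\phi(t_\xi)\}$ is at least

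$$\exp[d\{\phi(t_0)-I(t_0)\}-o(d)],$$

which tends to infinity. The averaged function equals 1 wherever all $t_\xi\le3\tau$. Thus, for large $d$, some $t_\xi$ exceeds $3\tau$ with $\pi_0$-probability at least $1/2$. By (3.1), $E\|f_\sigma\|_1\ge1/(8k)$.

The table $\pi_0$ is invariant under multiplication by members of $\Xi$. The numbers $\|\psi_\xi\|_1$ are therefore equal, and they sum to at most $1/2$. We may take $v=1/(4M)$. Also,

$$\|\pi_\sigma/\pi_0-1-f_\sigma\|_1=|\langle1,f_\sigma\rangle_0|,$$

so we may take $\rho=\sqrt v$. Consequently,

$$4E\,\mathrm{TV}(\hat p,\pi_\sigma)\ge\frac1{8k}-\frac1{\sqrt M}-\sqrt{\frac{Nd}{2M}}.$$

A risk of at most $\varepsilon_0=1/(64k)$ requires $N$ to be at least a constant multiple of $M/d$. □

### 3.3 *Relative error*

By Markov's inequality, the cells where $|\hat p/\pi-1|>t$ have total probability at most $2\,\mathrm{TV}(\hat p,\pi)/t$. Theorem 2.2 thus gives small relative error outside a set of cells of small probability.

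The exceptional set cannot be removed. Fix $\alpha>0$, let $s=\lceil\sqrt{d/\alpha}\,\rceil$, and let $n(x)$ count the negative coordinates of $x$. The table proportional to $\exp\{(1-n(x)/s)_+^2\}$ has $|H_{jk}|\le\alpha/d$. Its total variation distance from the uniform table is $O((d+1)^s2^{-d})$. Yet at the cell $(1,\dots,1)$ the ratio of the two tables tends to $e$. An estimator with vanishing relative error in every cell would distinguish them, and so needs $2^{d(1-o(1))}$ observations.

## 4. Variables with more than two categories

Suppose each variable has a fixed number $q$ of categories. Code them by the vertices $u_1,\dots,u_q$ of a regular simplex in $\mathbb R^{q-1}$, centered at zero and with edges of length 2. Then $\log\pi$ has a unique extension that is affine in each variable.

Its Hessian consists of blocks $H_{jk}$. The log cross-product ratio for categories $a,a'$ of variable $j$ and $b,b'$ of variable $k$ is

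$$\langle u_a-u_{a'},\,H_{jk}(u_b-u_{b'})\rangle.$$

Define $\mathcal A(R,\alpha)$ as before by $|H(x)|^2\le R$, $|J|^2\le R$ and (1.2).

**THEOREM 4.1.** *Theorem* 2.2(a) *and Theorem* 3.1(a, b) *hold for each fixed $q$, with constants also depending on $q$.*

PROOF. A distribution on the simplex has variance at most 1 in every direction. The function $t\mapsto\log\sum_a\exp\langle t,u_a\rangle$ therefore has Hessian between 0 and $I$. Its gradient replaces $\tanh$ and satisfies (2.1).

In the proof of Theorem 2.1, read $H_j$ as a block column and $g_j$ and $\delta_i$ as vectors. That proof uses only this Hessian bound, the variance bound, and the fact that categories are at distance 2. It remains valid.

In Lemmas 2.3 and 2.4, a polynomial of degree at most $\ell$ now means a sum of functions of at most $\ell$ variables. The unit vector $v(t)$ has entries proportional to $\exp(\langle t,u_a\rangle/2)$, and still satisfies $|v(t)-v(t')|\le|t-t'|/2$. The interaction term on a two-way subtable is bounded by $2|H_{jk}|$. The orthogonal matrices are $q\times q$, and $(d+1)^\ell$ is replaced by $(dq)^\ell$.

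In Lemma 2.5, take $D$ to be the block diagonal part of $P$. Then $\langle x,Dx\rangle$ is a sum of main effects, and $\langle\Delta\tilde m,D\Delta\tilde m\rangle\le4n$ as before. This proves the upper bound.

For the lower bounds, put $w=(u_1-u_2)/2$. This unit vector gives the categories the scores $1,-1,0,\dots,0$. From a binary table with logarithm $F$, form the table whose logarithm is, up to a constant,

$$F(\langle w,x_1\rangle,\dots,\langle w,x_d\rangle)-L\,\#\{j:x_j\notin\{u_1,u_2\}\}.$$

Its Hessian is the Kronecker product of the Hessian of $F$ with $ww^{\mathsf T}$. Conditions (1.1) and (1.2) with $J=0$ are therefore preserved. As $L\to\infty$, the table converges to the binary one, so the binary lower bounds apply. □

## 5. Conclusions

Local independence allows a table with $2^d$ cells to be estimated to any fixed accuracy from polynomially many observations, provided the association does not vary too much across cells. Over all values of $R$, the permissible variation in (1.2) has the exact threshold $\alpha=1$.

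Three questions remain open. The first is the sample size at $\alpha=1$. The second is the transition point under the entrywise bound, which we have located only in $[2,\,8\log2]$. The third is whether the polynomial sample sizes can be attained in polynomial time, since the estimator of Lemma 2.3 searches a very large finite set.
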